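# A Polynomial-Time Approximation Scheme for Capacitated Production Planning on Networks of Bounded Pathwidth

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study deterministic production planning with several interacting stocks, such as the used and new items of a remanufacturer. We treat it as a single-commodity network flow problem with arbitrary capacities and arbitrary nonnegative nondecreasing costs, and prove that it has a polynomial-time approximation scheme on directed networks of any fixed pathwidth. Quantities are encoded in binary, and all demands and capacities are respected exactly. The result covers any fixed number of stock points with bounded lead times, returns, disposal, backlogging, and separate or joint setups. The dependence of the degree of the polynomial on the accuracy cannot be removed unless FPT = W[1].

**Keywords:** production planning; remanufacturing; fixed-charge network flow; pathwidth; approximation schemes

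## 1. INTRODUCTION

Consider a firm that keeps a few kinds of stock over a long planning horizon. In each period it may produce items, move them between stocks, store them, or discard them. Demands and returns are known. Every activity has a capacity and a nondecreasing cost, and both may change from period to period. We ask whether a feasible plan of nearly minimum cost can be found in polynomial time.

Yang, Golany, and Yu [16] studied the uncapacitated concave-cost case with two stocks, used items and new items. Continuing their work in [9], they proved NP-hardness under stationary costs and gave a pseudopolynomial dynamic programming (DP) algorithm. They noted that the approximation methods for a single stock did not carry over. Instead they designed a heuristic, without a performance guarantee, that searches a polynomial family of flow patterns. They also suggested that such notions might be useful for other network flow models.

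For a single stock the question is settled. van Hoesel and Wagelmans [15] gave a fully polynomial-time approximation scheme (FPTAS) for capacitated lot-sizing, and Chubanov, Kovalyov, and Pesch [6] gave one for general monotone costs. The framework of Halman et al. [10] extends such results to many dynamic programs with a one-dimensional state. Krumke et al. [11] gave an FPTAS for fixed-cost flows between the two terminals of a series-parallel network.

With several stocks, hardness sets in quickly. Teunter, Bayındır, and van den Heuvel [14] studied remanufacturing with separate and with joint setups, and Retel Helmrich et al. [13] proved both variants NP-hard in general. Arulselvan, Akartunalı, and van den Heuvel [2] showed that lot-sizing with remanufacturing has no FPTAS unless P = NP. Ahmed et al. [1] classified concave-cost flows on grids, which model serial supply chains. Their polynomial cases restrict the capacities and the positions of sources and sinks, and they proved NP-hardness with only three rows.

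In this paper we give a polynomial-time approximation scheme (PTAS) for every fixed number of stocks. More generally, the scheme applies to single-commodity flows on any directed network of fixed pathwidth. Costs must be nonnegative and nondecreasing, but need not be concave or stationary. Capacities and supplies are arbitrary, and no constraint is relaxed. We know of no earlier polynomial-time scheme of this generality.

The difficulty is that an optimal plan may balance large quantities exactly, leaving no room to round inventory levels. We first give a DP algorithm that needs each quantity only to within a polynomial multiple of the slack around it. We then show how to buy spare capacity, for an $\varepsilon$ fraction of the optimal cost, so that every such quantity is determined to this precision by a pattern with logarithmically many bits. A single set of purchases serves all periods and all magnitudes of flow.

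Two earlier approaches are close in spirit. Bateni, Hajiaghayi, and Marx [3] obtained a PTAS for Steiner forest on graphs of bounded treewidth by joining components cheaply until polynomially many DP states suffice. Bringmann, Kulik, and Węgrzycki [5] approximate multidimensional knapsack by creating slack and then computing representative solutions with a rounded DP. The first problem has no directions or capacities, and the second has a fixed number of constraints.

Section 2 contains the formulation, the main theorem, and the DP algorithm. Section 3 gives limits on approximation. Section 4 establishes the structure of near-optimal plans, and Section 5 turns it into the scheme. Section 6 derives the results for planning models, and Section 7 concludes.

## 2. THE GENERAL FORMULATION AND A DP ALGORITHM

### 2.1. The Problem

Let $(V,E)$ be a directed graph without loops or isolated nodes. Its nodes have integer supplies $b(v)$ that sum to zero, and we write $b(X)=\sum_{v\in X}b(v)$. The arcs are partitioned into *periods* $E_1,\ldots,E_T$. Arc $e$ has capacity $U_e$. Period $t$ has a family $\mathcal G_t$ of nonempty subsets of $E_t$, and each $A\in\mathcal G_t$ has a nonnegative nondecreasing cost function $c_A$. The monotone-cost flow problem is

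$$(MCF)\qquad \min\ \sum_{t=1}^T\sum_{A\in\mathcal G_t}c_A\Big(\max_{e\in A}x_e\Big)\tag{1}$$

subject to

$$\sum_{e\text{ leaving }v}x_e-\sum_{e\text{ entering }v}x_e=b(v)\qquad\forall\,v\in V,\tag{2}$$

$$x_e\in\{0,1,\ldots,U_e\}\qquad\forall\,e\in E.\tag{3}$$

A singleton $A$ gives an ordinary arc cost. A larger set can express a joint setup. An uncapacitated arc can be given the total positive supply as its capacity, because cancelling flow around a directed cycle never raises the cost.

The input size $N\ge2$ bounds the numbers of arcs, periods, and cost terms, as well as the bit lengths of all numbers. This includes the values of the $c_A$, which we take to be integers computable in polynomial time.

A node is *alive* in period $t$ if it has an incident arc in some period at most $t$ and in some period at least $t$. These periods form an interval, the *life* of the node. The instance has *width* at most $k$ if every period has at most $k$ arcs and at most $k$ alive nodes. We assume $k\ge2$.

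For example, the network of [16] has a used-item node and a new-item node for each period, and one outside node. Period $t$ has five arcs: production, remanufacturing, disposal, and two storage arcs. Only the outside node and the stock nodes of periods $t$ and $t+1$ are alive. The width is therefore at most 5.

**THEOREM 1:** Given $0<\varepsilon\le1$ and an MCF instance of width at most $k$, with nonnegative nondecreasing costs, a deterministic algorithm either correctly reports infeasibility or finds a feasible flow costing at most $1+\varepsilon$ times the optimum. Its running time is $(N/\varepsilon)^{k^{O(k)}/\varepsilon}$.

The proof is completed in Section 5. By adding empty periods, we assume that $T=2^{h-1}$ with $h\ge2$.

### 2.2. Designs and Catalogues

It is convenient to pay for capacity instead of flow. In the *design problem*, period $t$ has an explicit nonempty *menu* $M_t$ of nonnegative integer vectors indexed by $E_t$. Each $u\in M_t$ has a positive integer price $p_t(u)$. With $\vee$ denoting the componentwise maximum, we require

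$$u\vee u'\in M_t,\qquad p_t(u\vee u')\le p_t(u)+p_t(u')\qquad\forall\,u,u'\in M_t.\tag{4}$$

A *design* $u$ chooses one vector in each period, and its price $p(u)$ is the sum of their prices. It *carries* $x$ if $0\le x\le u$. The goal is a cheapest design that carries an integer flow satisfying (2). We write $n$ for the encoding size of this problem, and $U\ge1$ for the largest menu entry (or 1 if all entries vanish).

**PROPOSITION 1:** An MCF instance of width at most $k$ can be solved within a factor $1+\varepsilon$ by solving $O(N)$ design problems within a factor $1+\varepsilon/3$. These have the same network and can be constructed in time $(N/\varepsilon)^{O(k^2)}$.

The proof is a standard rounding of costs and appears in the appendix.

A *block* is an interval of periods obtained from $\{1,\ldots,T\}$ by repeated halving. The blocks form $h$ levels. For a block $J$, let $E(J)$ be its arcs and $V(J)$ their ends. Its *boundary* $\partial J$ consists of the nodes of $V(J)$ that also have an arc outside $E(J)$. The other nodes of $V(J)$ are *interior*. A boundary node is alive in the first or last period of $J$, so $|\partial J|\le2k$.

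For an interval $J$ and a node set $X$, let $\mathrm{out}_J(x,X)$ be the flow leaving $X$ minus the flow entering $X$ on the arcs of $J$. This quantity is additive in $X$. A *partial flow* on a block $J$ is a nonnegative integer vector on $E(J)$ that satisfies (2) at the interior nodes. Its *profile* is the vector of its net outflows at the boundary nodes.

An $\alpha$-*catalogue* for $J$ is a list of designs on $J$ with the following property. Whenever a design $u$ on $J$ carries a partial flow $x$, some listed design of price at most $\alpha p(u)$ carries a partial flow with the same profile as $x$.

The menu of a period is a 1-catalogue for that period. The whole horizon has an empty boundary, so a $(1+\varepsilon)$-catalogue for it solves the design problem within a factor $1+\varepsilon$.

### 2.3. The DP Algorithm

Fix a block $K$ with $m\ge2$ periods, renumbered $1,\ldots,m$. When working in $K$, we define lives using only the arcs of $K$. Let

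- $Z_i$, for $0\le i\le m$, be $\partial K$ together with the nodes that have arcs in both $\{1,\ldots,i\}$ and $\{i+1,\ldots,m\}$;
- $V_i$ be $\partial K$ together with the nodes alive in period $i$;
- $F_i$ be the interior nodes of $K$ whose life ends in period $i$.

Then $Z_0=Z_m=\partial K$ and $|V_i|\le3k$. Also, $V_i$ contains $Z_{i-1}$, $Z_i$, and the ends of all arcs of $E_i$. For $u_i\in M_i$, put

$$\ell_i(u_i,X)=\sum_{e\in E_i\text{ leaving }X}(u_i)_e-b(X\cap F_i).$$

Let $\Gamma$ be a finite set of rationals containing 0. A *state* after period $i$ is a function $g_i$ from the subsets of $Z_i$ to $\Gamma$. Starting from $g_0\equiv0$, the algorithm may move from $g_{i-1}$ to $g_i$ at price $p_i(u_i)$ if

$$g_i(X\cap Z_i)\le g_{i-1}(X\cap Z_{i-1})+\ell_i(u_i,X)\qquad\forall\,X\subseteq V_i.\tag{5}$$

For each reachable final state, it records a cheapest design leading to that state. This shortest-path computation takes time polynomial in $n$ and $|\Gamma|^{8^k}$, and records at most $|\Gamma|^{8^k}$ designs.

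To see which sets $\Gamma$ suffice, suppose that a design $u$ on $K$ carries a partial flow $x$. The residual capacity out of $X$ in period $i$ is

$$\rho_i(X)=\sum_{e\in E_i\text{ leaving }X}(u_e-x_e)+\sum_{e\in E_i\text{ entering }X}x_e .$$

For $S\subseteq Z_i$, define the *balance* and the *slack*

$$\beta_i(S)=\mathrm{out}_{\{1,\ldots,i\}}(x,S),\qquad \tau_i(S)=\min_{X\subseteq V(K):\,X\cap Z_i=S}\ \sum_{j=1}^m\rho_j(X).$$

Each slack is an integer between 0 and $|E|U$.

**PROPOSITION 2:** Let $\Lambda$ be a finite set of integers and $\mu$ a positive integer. Suppose that, for all $i\ge1$ and $S\subseteq Z_i$, some $a\in\Lambda$ satisfies

$$|a-\beta_i(S)|\le\mu\,\tau_i(S).\tag{6}$$

Let $\Gamma$ consist of 0 and all numbers $a+j2^s/m$, where $a\in\Lambda$ and $j,s$ are integers with $|j|\le2m(\mu+1)$ and $1\le2^s\le|E|U$. Then the algorithm records a design of price at most $p(u)$ that carries a partial flow with the profile of $x$.

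PROOF: A node outside $Z_i$ either has no arc in the first $i$ periods or belongs to $F_1\cup\cdots\cup F_i$. Hence

$$\beta_i(X\cap Z_i)=\mathrm{out}_{\{1,\ldots,i\}}(x,X)-\sum_{j\le i}b(X\cap F_j),$$

and so $\beta_i(X\cap Z_i)-\beta_{i-1}(X\cap Z_{i-1})=\ell_i(u_i,X)-\rho_i(X)$. If we write $g_i=\beta_i+\gamma_i$, condition (5) for the design $u$ becomes

$$\gamma_i(X\cap Z_i)\le\gamma_{i-1}(X\cap Z_{i-1})+\rho_i(X).\tag{7}$$

Let $f_i(S)$ and $f'_i(S)$ be the minima of $\sum_{j\le i}\rho_j(X)$ and $\sum_{j>i}\rho_j(X)$, respectively, over the sets with $X\cap Z_i=S$. Only nodes of $Z_i$ affect both sums, so $\tau_i=f_i+f_i'$.

The family $f$ satisfies (7). To see this, take a minimizer for $f_{i-1}(X\cap Z_{i-1})$ and change it to agree with $X$ on $V_i$. No earlier term changes, because a node of $V_i$ with an earlier arc lies in $Z_{i-1}$. The same argument with time reversed shows that $-f'$ satisfies (7). Therefore so does

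$$\pi^\lambda=(1-\lambda)f-\lambda f'=f-\lambda\tau,\qquad0\le\lambda\le1.$$

Put $\gamma_0=\pi_0^0=0$. For $i\ge1$, choose any values with

$$\pi_i^{i/m}(S)\le\gamma_i(S)\le\pi_i^{(i-1)/m}(S).\tag{8}$$

Since $\gamma_i\le\pi_i^{(i-1)/m}$ and $\gamma_{i-1}\ge\pi_{i-1}^{(i-1)/m}$, these values satisfy (7). Moreover, $\gamma_m\ge-f'_m=0$.

We can make this choice with $g_i(S)\in\Gamma$. Write $\tau=\tau_i(S)$ and take $a$ from (6). If $\tau=0$, then $g_i(S)=\beta_i(S)=a$. Otherwise, choose $s$ with $2^s\le\tau<2^{s+1}$. By (8), $g_i(S)$ may be any point of a closed interval of length $\tau/m$, all of which lies within $(\mu+1)\tau$ of $a$. This interval contains a point $a+j2^s/m$ with $|j|\le2m(\mu+1)$.

Thus $u$ reaches a final state $g_m\ge\beta_m$. Let $u'$ be the design recorded for that state, so that $p(u')\le p(u)$. Summing (5) along the path of $u'$ gives, for every $X\subseteq V(K)$,

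$$\sum_{e\in E(K)\text{ leaving }X}u'_e\ \ge\ b(X\setminus\partial K)+g_m(X\cap\partial K)\ \ge\ \mathrm{out}_K(x,X).$$

By Gale's theorem [8], integer supplies summing to zero can be routed integrally within integer capacities if and only if the capacity leaving every node set is at least its supply. Apply this with the net outflows of $x$ as the supplies. □

## 3. COMPLEXITY OF APPROXIMATION

Before constructing $\Lambda$, we show that the exponent in Theorem 1 should be expected to depend on $\varepsilon$. The reduction adapts that of Kulik and Shachnai [12] for two-dimensional knapsack.

**THEOREM 2:** Unless FPT = W[1], there is no function $F$ for which MCF of width 5 can be approximated within $1+\varepsilon$ in time $F(1/\varepsilon)N^{O(1)}$. This holds even for the remanufacturing network with capacities and joint setups.

PROOF: Given positive integers $a_1,\ldots,a_T$ and $A$, deciding whether exactly $r$ of the $a_t$ sum to $A$ is W[1]-hard with parameter $r$ [7]. Let $\bar a=\max_ta_t$. In our instance, $A$ used items arrive in period 1 and $r\bar a$ new items are demanded in period $T$. Storage is free, disposal has capacity zero, and the starting and ending inventories are zero. In period $t$, remanufacturing has capacity $a_t$ and production has capacity $\bar a-a_t$. Their only cost is a joint setup cost of 1.

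A period yields at most $\bar a$ new items, so every feasible plan costs at least $r$. A plan of cost $r$ runs both activities at capacity in $r$ periods and remanufactures all $A$ used items. Such a plan exists exactly when $r$ of the numbers sum to $A$. Taking $\varepsilon=1/(r+1)$ decides whether this is so. □

The assumptions on costs also matter. The nonmonotone cost $x(a_t-x)$ on an arc of capacity $a_t$ vanishes only at $0$ and $a_t$. With parallel arcs of this kind, deciding whether the optimum is zero is SUBSET SUM. With revenues, one can subtract the constant $r$ in the construction above, and the zero test is again NP-hard. In either case no multiplicative guarantee is possible in polynomial time unless P = NP.

## 4. THE NEAR-OPTIMAL SOLUTION STRUCTURE

We keep the block $K$ fixed and assume that 2-catalogues are available for all its proper sub-blocks. We also fix a design $u^*$ on $K$, of price $P$, and a partial flow $x$ that it carries. The algorithm knows neither $u^*$ nor $x$.

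### 4.1. Reference Values and Links

Let $J$ be a proper sub-block, $\omega$ a power of two, and $S\subseteq\partial J$. The *reference value* $\varphi(J,\omega,S)$ is the maximum of $\mathrm{out}_J(y,S)$ over all partial flows $y$ carried by catalogued designs for $J$ of price at most $2\omega$. We set it to 0 if there is no such flow. It is computed by solving one linear minimum-cost flow problem for each catalogued design, and it does not depend on $u^*$ or $x$.

Next we assign *budgets*. Let $u^*_J$ be the restriction of $u^*$ to $J$. Let $\omega(K)$ be the least power of two that is at least $P$. If $J$ is a half of $J'$, let $\omega(J)$ be the least power of two that is at least both $p(u^*_J)$ and $\omega(J')/4$. Then

$$\omega(J)/\omega(J')\in\{1,\tfrac12,\tfrac14\},\qquad\omega(J)\le2p(u^*_J)+\omega(J')/4.\tag{9}$$

The first relation makes budgets cheap to describe. The second shows, by induction from the top, that the budgets on each level sum to at most $4P$.

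Write $\varphi_J(S)=\varphi(J,\omega(J),S)$. The restriction of $x$ to $J$ is a partial flow carried by $u^*_J$. The catalogue property therefore gives

$$\varphi_J(S)\ge\mathrm{out}_J(x,S).\tag{10}$$

For each $S\subseteq\partial J$, take a catalogued design of price at most $2\omega(J)$ that attains $\varphi_J(S)$. Let $u^J$ be the componentwise maximum of $u^*_J$ and these at most $4^k$ designs. To *buy* $J$ is to replace the current design $u$ by $u\vee u^J$ on the periods of $J$. By (4), this adds at most $3\cdot4^k\omega(J)$ to the price.

Let $\delta\ge0$ be an integer, and let $u$ be a design that carries $x$ on some block. The *residual graph* $D_\delta(u)$ is defined on the nodes of that block. Each arc $e=(v,w)$ of the block contributes $v\to w$ if $u_e-x_e>\delta$, and $w\to v$ if $x_e>\delta$. We use three further terms.

- An arc $e$ is $\delta$-*free* if $\delta<x_e<u^*_e-\delta$.
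- If distinct nodes $v,w\in\partial J$ lie in one strong component of $D_\delta(u^J)$, the proper sub-block $J$ *owns* an undirected $\delta$-*link* between them. If $J$ is a single period, it owns $h$ parallel copies of this link.
- A node set *splits* an arc or a link if it contains exactly one of its ends.

A link records that buying its owner creates room for more than $\delta$ units in both directions. Every $\delta$-link is also a 0-link. Give each link the budget of its owner as its *weight*. A boundary has at most $2k^2$ pairs of nodes, so the total weight of the 0-links, including copies, is at most

$$2k^2(4hP+4hP)=16k^2hP.\tag{11}$$

Where no link is split, the reference values nearly determine the flow.

**PROPOSITION 3:** Suppose that $X$ splits no $\delta$-link owned by $J$. Then there are a chain $\emptyset=S_0\subset S_1\subset\cdots\subset S_d=\partial J$ and a set $I\subseteq\{1,\ldots,d\}$ such that

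$$\Big|\,\mathrm{out}_J(x,X\cap\partial J)-\sum_{j\in I}\big(\varphi_J(S_j)-\varphi_J(S_{j-1})\big)\Big|\le2k|E(J)|\,\delta.\tag{12}$$

PROOF: Order the strong components of $D_\delta(u^J)$ so that no residual arc leaves the union of an initial segment. Let $Y$ be such a union, and let $S=Y\cap\partial J$. The design $u^J$ carries a partial flow $y$ with $\mathrm{out}_J(y,S)=\varphi_J(S)$. Since $x$ and $y$ have equal net outflows at interior nodes, (10) gives

$$0\le\varphi_J(S)-\mathrm{out}_J(x,S)=\sum_{e\text{ leaving }Y}(y_e-x_e)+\sum_{e\text{ entering }Y}(x_e-y_e)\le|E(J)|\,\delta,$$

where the sums run over $E(J)$. The last inequality holds because $u^J_e-x_e\le\delta$ on leaving arcs and $x_e\le\delta$ on entering arcs.

The distinct sets $S$ obtained in this way form a chain with $d\le2k$. Each difference $\varphi_J(S_j)-\varphi_J(S_{j-1})$ is within $|E(J)|\delta$ of $\mathrm{out}_J(x,S_j\setminus S_{j-1})$. The nodes of $S_j\setminus S_{j-1}$ are pairwise linked, so $X\cap\partial J$ is a union of such sets. Summing over them proves (12). □

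### 4.2. Buying Slack at All Magnitudes

The next proposition is the main step. After inexpensive purchases, any two nodes either have room in both directions or can be separated by splitting few links. This holds for all $\delta$ at once. Set

$$q=\big\lceil48\cdot4^kk^3h/\varepsilon\big\rceil,\qquad Q=3k^2(2k+2)^kq.$$

**PROPOSITION 4:** There is a design $u^+\ge u^*$ on $K$ with $p(u^+)\le(1+\varepsilon)P$ and the following property. Let $\delta\in\{0,\ldots,|E|U\}$ and $S\subseteq Z_i$, and suppose that no strong component of $D_\delta(u^+)$ meets both $S$ and $Z_i\setminus S$. Then some $X\subseteq V(K)$ with $X\cap Z_i=S$ splits no $\delta$-free arc and at most $Q$ $\delta$-links.

PROOF: *The construction.* We start with the design $u^*$ and the partition of $V(K)$ into singleton *classes*. The life of a class is the union of the lives of its members.

Given the current $\delta$ and an interval $W$ of periods, consider the multigraph whose vertices are the classes and whose edges are the $\delta$-links with owners contained in $W$. Let $\lambda_W(C,C')$ be the maximum number of link-disjoint paths between distinct classes $C$ and $C'$ in this multigraph.

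For $\delta=|E|U,\ldots,1,0$, in that order, perform the following round.

1. For each $\delta$-free arc, merge the classes of its ends.
2. While two classes $C\ne C'$ satisfy $\lambda_W(C,C')\ge q$, where $W$ is the intersection of their lives, take $q$ such paths. Buy the owners of the links on the path of least weight, and merge $C$ with $C'$.

Let $u^+$ be the final design. This process serves only to prove existence, so its length is immaterial.

We merge only classes whose lives intersect, so every life remains an interval. The number of classes alive in a given period is at most $k$ and never increases.

During round $\delta$, each class lies within one strong component of $D_\delta(u)$, where $u$ is the current design. Indeed, lowering $\delta$ and buying capacity only add residual arcs. The ends of a free arc lie in one strong component, and so do the ends of a link whose owner has been bought. Both kinds of merger therefore preserve the claim.

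*The price.* At a merger in step 2, charge every 0-link whose owner lies in $W$ a fraction $1/q$ of its weight. The $q$ paths are link-disjoint, so these charges cover the weight of the chosen path.

Whenever a link is charged, both merging classes are alive in the first period of its owner. The number of classes alive in that period then drops by one. Hence each link is charged fewer than $k$ times over all rounds. By (11),

$$p(u^+)-P\le3\cdot4^k\cdot\frac kq\cdot16k^2hP\le\varepsilon P.$$

*The remaining connectivity.* Consider the classes at the end of round $\delta$. We claim, for $0\le j\le k$, that if at least $j$ classes are alive throughout a nonempty interval $W$, then

$$\lambda_W(C,C')\le(2k+2)^{k-j}q\qquad\forall\,C\ne C'.\tag{13}$$

We use downward induction on $j$, together with the fact that the owner of a link meets the life of each end of the link.

If both $C$ and $C'$ are alive throughout $W$, the stopping rule of step 2 gives $\lambda_W(C,C')<q$. Otherwise, say that $C$ is not alive throughout $W$, and let $W'$ be the intersection of $W$ with its life. If $W'$ is empty, then $\lambda_W(C,C')=0$. If it is not, at least $j+1$ classes are alive throughout $W'$. This is impossible for $j=k$, which settles the base case. For $j<k$, the induction hypothesis applies to $W'$.

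Take link-disjoint paths from $C$ to $C'$ with owners in $W$. Follow each from $C$, stopping when it reaches $C'$ or when its next link has an owner not contained in $W'$. There are three possibilities.

(a) The path reaches $C'$.

(b) The next owner meets $W'$. This owner has at least two periods and contains the first or last period of $W'$. There are at most $2h$ such blocks, and they own at most $4k^2h\le q$ links.

(c) The next owner lies in $W\setminus W'$. The class at which we stop is then alive somewhere in $W\setminus W'$, so it is not $C$. It was therefore reached by a link with owner in $W'$, and is also alive somewhere in $W'$. Its life is an interval, so it contains the first or last period of $W'$. There are at most $2k$ such classes.

In cases (a) and (c), the initial segments have all their owners in $W'$ and end at one of at most $2k+1$ classes. Thus

$$\lambda_W(C,C')\le q+(2k+1)(2k+2)^{k-j-1}q\le(2k+2)^{k-j}q,$$

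which proves (13).

*The set $X$.* Let $v\in S$ and $w\in Z_i\setminus S$. They lie in different strong components of $D_\delta(u^+)$, and hence in different classes at the end of round $\delta$. Apply (13) with $W=K$ and $j=0$. By Menger's theorem, some union of classes $X_{vw}$ contains $v$, omits $w$, and splits at most $(2k+2)^kq$ $\delta$-links. Put

$$X=\bigcup_{v\in S}\ \bigcap_{w\in Z_i\setminus S}X_{vw},$$

where an empty intersection is $V(K)$. Then $X\cap Z_i=S$. Every link split by $X$ is split by some $X_{vw}$, and there are at most $(3k/2)^2\le3k^2$ pairs $(v,w)$. Finally, $X$ is a union of classes, so it splits no $\delta$-free arc. □

## 5. THE POLYNOMIAL-TIME APPROXIMATION SCHEME

### 5.1. A Polynomial Family of Patterns

Proposition 4 allows logarithmically many split links. Naming each of them separately would give too many possibilities. We instead describe a halving tree, at a constant number of bits per block for fixed $k$. Only single periods need longer descriptions, and the $h$ copies of their links ensure that few of them occur.

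**PROPOSITION 5:** From the reference values one can list, in time $n^{k^{O(k)}/\varepsilon}$, a set $\Lambda$ of integers that does not depend on $u^*$ or $x$ and has the following property. If $X$ splits no $\delta$-free arc and at most $Q$ $\delta$-links, then for every $1\le i\le m$ some $a\in\Lambda$ satisfies

$$|a-\beta_i(X\cap Z_i)|\le2k|E|\,\delta.$$

PROOF: Halve $K$. Continue to halve any resulting block with at least two periods that contains both $i$ and $i+1$, or that owns a split $\delta$-link. There are at most $1+h+Q$ halvings, and hence at most $R=Q+h+2$ final blocks. The final blocks contained in $\{1,\ldots,i\}$ partition that interval. Call them $J_1,\ldots,J_r$, and let $B=(\partial J_1\cup\cdots\cup\partial J_r)\setminus Z_i$.

A node of $B\cup Z_i$ that has an arc in $J_j$ also has an arc outside $J_j$, so it belongs to $\partial J_j$. A node of $B$ is interior to $K$ and has all its arcs in $\{1,\ldots,i\}$, so its net outflow there is its supply. Consequently,

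$$\beta_i(X\cap Z_i)=\sum_{j=1}^r\mathrm{out}_{J_j}(x,X\cap\partial J_j)-b(X\cap B).\tag{14}$$

We estimate the term of each block $J=J_j$ in one of two ways.

*Type 1: $J$ owns no split link.* Use Proposition 3. The estimate is determined by $\omega(J)$, the chain, and the set $I$. The last two can be specified by giving each boundary node an index in $\{1,\ldots,2k\}$ and one bit. This allows at most $(4k)^{2k}$ choices.

*Type 2: $J$ owns a split link.* Then $J$ is a single period $t$. All $h$ copies of the link are split, so there are at most $Q/h$ blocks of this type. The term equals $\mathrm{out}_J(x,X)$ minus the supply of the interior nodes of $J$ that lie in $X$.

Now $\mathrm{out}_J(x,X)$ is a signed sum of flows on split arcs. None of these arcs is $\delta$-free, so each flow is within $\delta$ of $0$ or of $u^*_e$. Replacing it by that value gives a total error of at most $|E(J)|\delta$. The estimate is determined by the menu entry $u^*_t$, a coefficient in $\{-1,0,1\}$ for each arc, and a set of interior nodes. This allows at most $6^kn$ choices.

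Substituting these estimates into (14) gives an error of at most $2k|E|\delta$. The resulting integer is determined by the following *pattern*:

| Component | Number of choices, at most |
|---|---|
| The period $i$ and the budget $\omega(K)$ | $(n+1)^2$ |
| The halving tree | $4^R$ |
| The other budgets in the tree, by (9) | $3^{2R}$ |
| The set $X\cap B$ | $2^{2kR}$ |
| The types and their data, apart from menu entries | $((4k)^{2k}+6^k)^R$ |
| The menu entries of the Type 2 blocks | $n^{Q/h}$ |

Let $\Lambda$ contain the values of all patterns. We have $R\le k^{O(k)}h/\varepsilon$, $Q/h\le k^{O(k)}/\varepsilon$, and $2^h=2T\le2n$. The number of patterns is therefore at most $n^{k^{O(k)}/\varepsilon}$. Each is evaluated in polynomial time from the input and the reference values. □

### 5.2. The Scheme and Its Guarantee

The algorithm treats the blocks in order of increasing length. For a single period, it takes the menu as the catalogue. For a longer block $K$, it does the following.

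1. Compute the reference values of all proper sub-blocks, for all powers of two $1\le\omega\le2^n$.
2. List the set $\Lambda$ of Proposition 5.
3. Run the DP algorithm with the set $\Gamma$ of Proposition 2 for $\mu=2k|E|$. The recorded designs form the catalogue of $K$.

**THEOREM 3:** For a design problem of width at most $k$ and $0<\varepsilon\le1$, this algorithm computes a $(1+\varepsilon)$-catalogue for every block in time $n^{k^{O(k)}/\varepsilon}$.

PROOF: We use induction on the length of $K$. Since $\varepsilon\le1$, the catalogues of its proper sub-blocks are 2-catalogues, as Section 4 requires.

Let $u^*$ carry a partial flow $x$ on $K$, and take $u^+$ from Proposition 4. Define the slacks $\tau_i(S)$ with respect to $u^+$ and $x$. Fix $i\ge1$ and $S\subseteq Z_i$, and put $\delta=\tau_i(S)$.

A set attaining this slack has total outgoing residual capacity $\delta$, so no arc of $D_\delta(u^+)$ leaves it. Hence no strong component meets both $S$ and $Z_i\setminus S$. Propositions 4 and 5 now give an $a\in\Lambda$ with

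$$|a-\beta_i(S)|\le2k|E|\,\tau_i(S).$$

This is (6). By Proposition 2, some recorded design carries a partial flow with the profile of $x$ and has price at most $p(u^+)\le(1+\varepsilon)p(u^*)$.

The bounds on $|\Lambda|$ and $|\Gamma|$ do not depend on the sizes of earlier catalogues. Every catalogue therefore has size at most $n^{k^{O(k)}/\varepsilon}$. Each of the three steps takes time of the same form, and there are fewer than $2T$ blocks. □

The errors of successive levels do not multiply. Each block is compared directly with an arbitrary design $u^*$, and the smaller catalogues need only be accurate within a factor 2 to supply its reference values.

PROOF OF THEOREM 1: Apply Proposition 1, and use Theorem 3 with accuracy $\varepsilon/3$ on each design problem. Test every design in the catalogue of the whole horizon by a maximum-flow computation, and keep the cheapest feasible one. Since $n\le(N/\varepsilon)^{O(k^2)}$, the stated running time follows. □

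## 6. APPLICATIONS TO PLANNING MODELS

**COROLLARY 1:** Each of the following problems, with integer quantities, arbitrary capacities, and nonnegative nondecreasing costs, has a PTAS.

1. Single-commodity minimum-cost flow with separable arc costs, on directed networks whose underlying graphs have pathwidth at most a fixed $w$.
2. Production planning with remanufacturing and disposal, with or without backlogging, and with separate or joint setups.
3. Planning with a fixed number $s$ of stock points and lead times at most a fixed $L$. Production, disposal, demands, and returns may occur at every point, and items may be transferred one for one between any two points.
4. The two-stage versions of these problems with a fixed number of supply and demand scenarios. Capacity is bought before the scenario is revealed, flows are chosen afterward, and the objective is capacity cost plus expected flow cost.

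PROOF: By Theorem 1, it suffices to bound the width.

For 1, a path decomposition is a sequence of node sets of size at most $w+1$, in which the sets containing any given node are consecutive and the ends of each arc share a set. For fixed $w$, one can be found in polynomial time [4]. Order the arcs by the first set containing both ends, and make each arc its own period. Every node alive in that period belongs to the corresponding set, so the width is at most $w+1$.

For 2, the width is at most 5, or at most 6 with a backlogging arc. A joint setup is a term of (1).

For 3, use one node for each stock point and period, and one outside node. Assign each arc to the earliest period of its stock nodes. The width is $O(s^2(L+1))$.

For 4, take a disjoint copy of the network for each scenario, keeping the copies of an arc in the same period. The capacity cost of an arc is a term of (1) whose set $A$ consists of its copies. Weight the flow costs by the rational scenario probabilities and clear denominators. The width is multiplied by the number of scenarios. □

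Part 1 includes the grids of [1] with a fixed number of rows and nonnegative nondecreasing costs, whatever their capacities, sources, and sinks. Part 2 includes the concave-cost model of [16] when disposal yields no revenue, since a nonnegative concave function on $[0,\infty)$ is nondecreasing. Part 3 includes closed-loop chains with a fixed number of echelons and quality grades of returns.

## 7. CONCLUDING REMARKS

For nonnegative nondecreasing costs, bounded pathwidth is enough for single-commodity flow to admit a PTAS with exact feasibility. The result supports the idea in [16] of searching a polynomial family of patterns. Our patterns describe balances up to their slack, and a small purchase of spare capacity makes them sufficient.

The scheme is a theoretical one, as its exponent is far too large for computation. Theorem 2 shows that the exponent cannot be independent of $\varepsilon$ unless FPT = W[1], but its dependence on $k$ may well be improved. We also leave open whether a PTAS exists for bounded treewidth. Our proof of (13) relies on an interval having only two ends, and it does not extend to subtrees.

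## APPENDIX: THE REDUCTION TO MENUS

PROOF OF PROPOSITION 1: Let $\nu$ be $T$ plus the number of terms in (1). We build one design problem for each $H\in\{\tfrac12,1,2,4,\ldots\}$, up to the first value that is at least $\nu2^N$. Put $\theta=\varepsilon H/(6\nu)$.

For each term $A$ and each $j=0,\ldots,\lceil H/\theta\rceil$, let $z_{A,j}$ be the largest integer $z$ with $0\le z\le\max_{e\in A}U_e$ and $c_A(z)\le\min\{j\theta,H\}$, if one exists. It is found by binary search. The menu $M_t$ consists of the vectors $u$ such that

- each $u_e$ is at most $U_e$, and equals either $U_e$ or some $z_{A,j}$ with $e\in A$;
- $c_A(\max_{e\in A}u_e)\le H$ for every $A\in\mathcal G_t$.

If some menu is empty, we skip this $H$. The prices are

$$p_t(u)=1+\sum_{A\in\mathcal G_t}\Big\lceil c_A\Big(\max_{e\in A}u_e\Big)\Big/\theta\Big\rceil .$$

The value of a cost term at $u\vee u'$ is the larger of its values at $u$ and $u'$, so (4) holds. Each coordinate has $O(2^k\nu/\varepsilon)$ possible values, which gives the stated construction time. Any integer flow that satisfies (2) and is carried by a design $u$ is feasible for MCF and costs at most $\theta p(u)$. We return the cheapest flow found over all $H$, and report infeasibility if none is found.

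Let $x^*$ be an optimal flow, of cost OPT, and consider the least $H\ge\mathrm{OPT}$ in our list. Put $j_A=\lceil c_A(\max_{e\in A}x^*_e)/\theta\rceil$. Let $u_e$ be the minimum of $U_e$ and all $z_{A,j_A}$ with $e\in A$. Then $u$ is a design that carries $x^*$, and

$$\theta p(u)\le\mathrm{OPT}+\nu\theta=\mathrm{OPT}+\varepsilon H/6.$$

If $\mathrm{OPT}=0$, then $H=\tfrac12$. Costs are integers, so every flow carried by a design costs zero. Otherwise $H<2\,\mathrm{OPT}$, and the flow found costs at most $(1+\varepsilon/3)^2\,\mathrm{OPT}\le(1+\varepsilon)\mathrm{OPT}$. □

## REFERENCES

[1] S. Ahmed, Q. He, S. Li, and G.L. Nemhauser, On the computational complexity of minimum-concave-cost flow in a two-dimensional grid, arXiv:1602.08515, 2016.

[2] A. Arulselvan, K. Akartunalı, and W. van den Heuvel, Economic lot-sizing problem with remanufacturing option: Complexity and algorithms, Optim Lett (2021), doi:10.1007/s11590-021-01768-3.

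[3] M. Bateni, M. Hajiaghayi, and D. Marx, Approximation schemes for Steiner forest on planar graphs and graphs of bounded treewidth, J ACM 58 (2011), Article 21.

[4] H.L. Bodlaender, A linear-time algorithm for finding tree-decompositions of small treewidth, SIAM J Comput 25 (1996), 1305–1317.

[5] K. Bringmann, A. Kulik, and K. Węgrzycki, Fine-grained complexity of approximating vector knapsack: A faster algorithm and equivalence with k-SUM in 2D, arXiv:2608.27600, 2026.

[6] S. Chubanov, M.Y. Kovalyov, and E. Pesch, An FPTAS for a single-item capacitated economic lot-sizing problem with monotone cost structure, Math Program 106 (2006), 453–466.

[7] R.G. Downey and M.R. Fellows, Fixed-parameter tractability and completeness II: On completeness for W[1], Theoret Comput Sci 141 (1995), 109–131.

[8] D. Gale, A theorem on flows in networks, Pacific J Math 7 (1957), 1073–1082.

[9] B. Golany, J. Yang, and G. Yu, Economic lot-sizing with remanufacturing options, IIE Trans 33 (2001), 995–1003.

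[10] N. Halman, D. Klabjan, C.-L. Li, J. Orlin, and D. Simchi-Levi, Fully polynomial time approximation schemes for stochastic dynamic programs, SIAM J Discrete Math 28 (2014), 1725–1796.

[11] S.O. Krumke, H. Noltemeier, S. Schwarz, H.-C. Wirth, and R. Ravi, Flow improvement and network flows with fixed costs, Operations Research Proceedings 1998, Springer, 1999, 158–167.

[12] A. Kulik and H. Shachnai, There is no EPTAS for two-dimensional knapsack, Inform Process Lett 110 (2010), 707–710.

[13] M.J. Retel Helmrich, R. Jans, W. van den Heuvel, and A.P.M. Wagelmans, Economic lot-sizing with remanufacturing: Complexity and efficient formulations, IIE Trans 46 (2014), 67–86.

[14] R.H. Teunter, Z.P. Bayındır, and W. van den Heuvel, Dynamic lot sizing with product returns and remanufacturing, Int J Prod Res 44 (2006), 4377–4400.

[15] C.P.M. van Hoesel and A.P.M. Wagelmans, Fully polynomial approximation schemes for single-item capacitated economic lot-sizing problems, Math Oper Res 26 (2001), 339–357.

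[16] J. Yang, B. Golany, and G. Yu, A concave-cost production planning problem with remanufacturing options, Naval Res Logist 52 (2005), 443–458.
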